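\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\co}{\preceq_c}
\newcommand{\ep}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}

\title{Which costs admit a Brenier theorem in multi-period martingale optimal transport?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two dates, the martingale Spence--Mirrlees condition and an atomless first marginal force the optimal martingale to be unique and binomial. We determine, for any number of dates, exactly which sums of pairwise Spence--Mirrlees costs have binomial optimizers for all atomless marginals: any two terms whose time spans overlap must start at the same date and have the same sign. When two such terms start at different dates, the failure is complete. There are smooth marginals for which every optimizer has as many branches as we like, and atomless marginals for which every optimizer has an atomless transition. The same holds for every smooth cost in which two dates interact with the last one, however weakly.

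For Asian options, and for the third moment of the sum, we show that every bounded martingale on the first $n-1$ dates extends to an extremal model for a suitable last marginal. Consequently, there are smooth marginals with infinitely many optimizers, each with $(n-1)$-dimensional support.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Vanilla option prices reveal the risk neutral law of an asset at each maturity, but not the joint law across maturities. Martingale optimal transport (MOT) asks for the extreme prices of a path-dependent claim among all martingales with these marginals \cite{BHP}. The central structural result is the martingale version of Brenier's theorem \cite{BJ,HT}. It says that for two dates, if the cost satisfies the martingale Spence--Mirrlees condition $c_{xyy}\neq0$ and the first marginal is atomless, then the optimizer is unique and sends each starting point to at most two points. The extremal market is thus a binomial model.

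For more dates, this theorem has been extended to chain costs $\sum_i c_i(x_i,x_{i+1})$ by Henry-Labord\`ere and Touzi \cite{HT}, and to star costs $\sum_i c_i(x_1,x_i)$ by Nutz, Stebegg and Tan \cite{NST}. Many payoffs are of neither type. In an Asian option, for instance, all dates interact; the extremal models are described for two monitoring dates in \cite{Stebegg}, and have been computed numerically in \cite{EKK}.

Pass and Hiew \cite{PH} began the structural study of costs in which all pairs of dates interact. They proved uniqueness for several three-period problems in which the intermediate marginal is discrete, and proposed these as first steps toward a finer theory. Transport without the martingale constraint gives reason for optimism, since there Brenier's theorem does extend to fully interacting costs \cite{GS} and to many other interaction graphs \cite{PV}. Our aim is to find out how far the martingale theorem extends.

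\subsection{Problem Formulation}

Let $I\subset\R$ be an open interval. All measures have compact support in $I$, or in a power of $I$, and a measure is \emph{smooth} if it has a $C^\infty$ density. We write $X_1,\dots,X_n$ for the coordinates, and $(x,y,z)$ for $(x_1,x_2,x_3)$ when $n=3$. Marginals are always probability measures in convex order, $\mu_1\co\dots\co\mu_n$. The set $\Pi_M(\mu_1,\dots,\mu_n)$ of martingale laws with these marginals is then non-empty and compact \cite{Strassen,BHP}. For a continuous cost $c:I^n\to\R$, the MOT problem is
\begin{equation}\label{MOT}
\min_{\pi\in\Pi_M(\mu_1,\dots,\mu_n)}\int c\,d\pi .
\end{equation}
A martingale law is called \emph{optimal} if it solves \eqref{MOT} for its own marginals. Its $k$th \emph{transition} is the conditional law of $X_{k+1}$ given $X_1,\dots,X_k$. It is \emph{binomial} if every transition is almost surely supported on at most two points. The following definition describes the opposite extreme.

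\begin{definition}\label{def:wild}
A cost is \emph{wild} if there is a date $k<n$ with the following two properties.
\begin{enumerate}
\item For every $N$ there are smooth marginals for which the $k$th transition of every optimizer almost surely has at least $N$ points in its support.
\item There are atomless marginals for which the $k$th transition of every optimizer is almost surely atomless.
\end{enumerate}
\end{definition}

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:class}, classifies the sums of pairwise Spence--Mirrlees costs which have binomial optimizers for all atomless, or all smooth, marginals. They are exactly the costs obtained by placing stars end to end, with one sign for each star. Sufficiency follows from \cite{NST}. The new part is necessity: apart from concatenation, \emph{the known multi-period Brenier theorems are the only ones in this class}.

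The principal step is Theorem \ref{thm:wild}, which needs no pairwise structure. It states that a smooth cost is wild as soon as two of the derivatives $\partial_i\partial_n^2c$, $i<n$, are non-zero at a single point $(a,\dots,a,b)$. For example, the cost $c_1(x,y)+c_2(y,z)+\ep c_3(x,z)$ studied in \cite{PH}, with smooth Spence--Mirrlees terms, is wild for every $\ep\ne0$ and every choice of signs. This contrasts with two dates, where typical smooth costs have finitely many branches \cite{DM}.

We then turn to uniqueness. For Asian calls and for the third moment of the sum, Theorem \ref{thm:asian} shows that optimality places no restriction at all on the first $n-1$ dates, provided the last marginal is chosen appropriately. This gives non-unique, high dimensional optimizers for smooth marginals (Corollary \ref{cor:nonunique}). It also shows that the uniqueness theorem of \cite{PH} for an intermediate marginal with three atoms is false for five atoms, and that no $C^3$-open condition on the cost can ensure uniqueness when $n\ge3$ (Corollary \ref{cor:dense}).

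The marginals we construct generally have disconnected supports. We do not decide whether \emph{every} interacting cost has non-unique optimizers for some smooth marginals.

\subsection{Structure of the Paper}

Section 2 collects tools for changing the number of dates and for building subhedges. Section 3 proves that interacting costs are wild, and Section 4 proves the classification. Asian options and non-uniqueness are treated in Section 5.

\section{Preliminary definitions and results}

A function is \emph{null} if its integral under a martingale law depends only on the marginals. Adding a null function to the cost does not change the optimizers. Functions $u(x_i)$ are null, and so are functions $u(x_i)x_j$ with $i<j$. In particular, all polynomials of degree at most two are null.

Given a martingale law on $n-1$ dates and functions $T_-<x_{n-1}<T_+$ of the path, there is exactly one martingale extension with $X_n\in\{T_-,T_+\}$. It moves to $T_\pm$ with probabilities
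\begin{equation}\label{split}
\lambda_+=\frac{x_{n-1}-T_-}{T_+-T_-},\qquad\lambda_-=1-\lambda_+ .
\end{equation}
We call it the \emph{splitting} along $T_\pm$.

\subsection{Merging and appending dates}

Partition the dates into blocks of consecutive dates. The \emph{merged cost} is obtained from $c$ by setting the variables in each block equal.

\begin{lemma}\label{lem:merge}
If the marginals are constant on each block, the optimizers for $c$ are exactly the optimizers for the merged cost, with coordinates repeated.
\end{lemma}

\begin{proof}
If $\mu_k=\mu_{k+1}$, then $\E(X_{k+1}-X_k)^2=\E X_{k+1}^2-\E X_k^2=0$ for every admissible martingale.
\end{proof}

The next lemma uses an explicit instance of the gluing in \cite[Lemma 2.4]{PH}.

\begin{lemma}\label{lem:append}
Let $c=c'(x_1,\dots,x_{n-1})+c''(x_i,x_n)$ with $i<n$. For any $\mu_1\co\dots\co\mu_{n-1}$ there is a smooth last marginal $\mu_n$ such that every optimizer for $c$ projects to an optimizer for $c'$.
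\end{lemma}

\begin{proof}
Let $J\subset I$ be a compact interval of positive length containing the support of $\mu_{n-1}$. Choose a smooth $\mu_n$ supported in $I\setminus J$, with the same mean as $\mu_{n-1}$. A convex function lies below its chord on $J$ and above that line outside $J$, so $\mu_{n-1}\co\mu_n$.

Let $\pi'$ be optimal for $c'$, and let $\mu_i(dx)\kappa_x(dz)$ be optimal for $c''$ in $\Pi_M(\mu_i,\mu_n)$. Let $\kappa_x^\pm$ be the normalized parts of $\kappa_x$ on the two sides of $J$. Extend $\pi'$ by drawing $X_n$ from the mixture of $\kappa^-_{X_i}$ and $\kappa^+_{X_i}$ which has mean $X_{n-1}$. The weights of this mixture are affine in $X_{n-1}$, and $\E[X_{n-1}\mid X_i]=X_i$. Hence the law of $X_n$ given $X_i$ is $\kappa_{X_i}$. This martingale minimizes both terms of $c$ at once, so every optimizer does.
\end{proof}

By these lemmas, $c$ is wild whenever a merged cost, or the cost $c'$, is wild. The existence of smooth marginals with no binomial optimizer is inherited in the same way.

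\subsection{Double tangents and subhedges}

For $z_-<z_+$ and a function $f$ of one variable, set
\[
D_\pm f=\frac{f(z_+)-f(z_-)}{z_+-z_-}-f'(z_\pm).
\]

\begin{lemma}\label{lem:points}
Let $a,b\in I$, and let $f_1,\dots,f_m\in C^\infty(I)$ satisfy $f_i''(b)\ne0$. Then there are $z_-<a<z_+$ in $I$ such that $D_-f_i\ne0$ and $D_+f_i\ne0$ for all $i$.
\end{lemma}

\begin{proof}
By continuity we may assume $b\ne a$, and by symmetry $b>a$. Fix $z_-<a$ and vary $z_+$ near $b$. The first derivative of $(z_+-z_-)D_+f_i$ is $-(z_+-z_-)f_i''(z_+)\neq0$, and the second derivative of $(z_+-z_-)D_-f_i$ is $f_i''(z_+)\ne0$. So only finitely many $z_+$ near $b$ must be avoided.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $g(\bx,z)$ be smooth near $(\ba,z_-)$ and $(\ba,z_+)$, where $\ba\in\R^m$. Suppose that one line is tangent to $g(\ba,\cdot)$ at both $z_-$ and $z_+$, and that $\kappa_\pm:=g_{zz}(\ba,z_\pm)>0$. Then there are disjoint open intervals $Z_\pm\ni z_\pm$, a neighbourhood $O$ of $\ba$, and smooth functions $\alpha,\beta:O\to\R$ and $T_\pm:O\to Z_\pm$, with $T_\pm(\ba)=z_\pm$, such that
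\[
g(\bx,z)\ge\alpha(\bx)+\beta(\bx)z\qquad\text{on }O\times(Z_-\cup Z_+),
\]
with equality exactly when $z=T_\pm(\bx)$. No other line is tangent to $g(\bx,\cdot)$ in both $Z_-$ and $Z_+$. Moreover,
\begin{equation}\label{env}
\partial_i\alpha+T_\pm\,\partial_i\beta=\partial_ig(\bx,T_\pm),\qquad
\partial_iT_\pm(\ba)=\frac{D_\pm[\partial_ig(\ba,\cdot)]}{\kappa_\pm}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the four equations $g(\bx,T_\pm)=\alpha+\beta T_\pm$ and $g_z(\bx,T_\pm)=\beta$. At $\ba$, the first two have zero derivative in $(T_-,T_+)$ and invertible derivative in $(\alpha,\beta)$. The last two have derivative $\operatorname{diag}(\kappa_-,\kappa_+)$ in $(T_-,T_+)$. The implicit function theorem therefore gives a smooth solution, and differentiating the equations gives \eqref{env}.

Take the neighbourhoods so small that $g_{zz}>0$ on them. This gives the inequality and its equality case. Finally, two double tangents must meet over $Z_-$ and over $Z_+$, so they coincide.
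\end{proof}

We will mostly apply this with $\bx=(x_1,\dots,x_{n-1})$ and $g=c(\bx,z)-\psi(z)$. Set
\[
V(\bx)=\alpha(\bx)+\beta(\bx)x_{n-1}.
\]
Every martingale law $\pi$ supported in $O\times(Z_-\cup Z_+)$, with last marginal $\mu_n$, then satisfies
\begin{equation}\label{hedge}
\int c\,d\pi\ge\int\psi\,d\mu_n+\int V\,d\pi,
\end{equation}
with equality exactly when $X_n\in\{T_-,T_+\}$ almost surely. In financial terms, $\psi$ is a position in options expiring at the last date, $\beta$ is the stock holding over the last period, and $V$ is the claim which remains to be hedged at the earlier dates.

\section{Unbounded branching for interacting costs}

\begin{theorem}\label{thm:wild}
Let $n\ge3$ and $c\in C^\infty(I^n)$. Suppose that at some point $(a,\dots,a,b)$ at least two of the derivatives $\partial_i\partial_n^2c$, $i<n$, are non-zero. Then $c$ is wild. The marginals in Definition \ref{def:wild} can be chosen so that the optimizer is unique.
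\end{theorem}

The reason is that, when two dates interact with the last one, the choice of $\psi$ gives enough control over $V$ to prescribe the first step of the optimizer.

\subsection{Prescribing the first step}

We prescribe $X_1$ as a function of $X_2$, so that the first step is a backward Monge coupling in the sense of \cite{NWZ}. Below, $\omega$ denotes a word in the letters $-,+$.

\begin{proposition}\label{prop:flex}
Let $n\ge3$, and let $c\in C^\infty(I^n)$ satisfy $\partial_i\partial_n^2c(a,\dots,a,b)\ne0$ for all $i<n$. Let $\xi$ be any smooth function with $\xi(a)=a$ and $\xi'(a)=0$, and let $\ep>0$. Then there are an open interval $U\ni a$ and smooth maps $t_\omega:U\to I$, indexed by words of length at most $n-2$, such that:
\begin{enumerate}
\item $t_\emptyset(y)=y$, $t_{\omega-}<t_\omega<t_{\omega+}$, and $0<|t_\omega'|<\ep$ for $\omega\ne\emptyset$;
\item every martingale law whose support lies in
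\[
\Gamma=\big\{\big(\xi(y),y,t_{\omega_1}(y),\dots,t_{\omega_1\dots\omega_{n-2}}(y)\big):y\in U,\ \omega_i\in\{-,+\}\big\}\subset I^n
\]
is the unique optimizer for its marginals.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ba=(a,\dots,a)\in I^{n-1}$ and $f_i=\partial_ic(\ba,\cdot)$ for $i<n$. Choose $z_-<a<z_+$ by Lemma \ref{lem:points}. We argue by induction on $n$; Steps 1--3 treat $n=3$.

\medskip\noindent\emph{Step 1: the maps $t_\pm$.}
Define
\[
\Lambda(x,y,p,q)=\frac{q-y}{q-p}\,c_x(x,y,p)+\frac{y-p}{q-p}\,c_x(x,y,q).
\]
All derivatives of $\Lambda$ below are evaluated at $(a,a,z_-,z_+)$. We have
\[
\Lambda_q=-\frac{a-z_-}{z_+-z_-}\,D_+f_1\ne0 .
\]
Choose $\tau_\pm$ with the sign of $D_\pm f_2$ and with $0<|\tau_\pm|<\ep$. Set
\[
t_-(y)=z_-+\tau_-(y-a),\qquad
\ell(y)=\Lambda(a,a,z_-,z_+)+(\Lambda_y+\Lambda_p\tau_-+\Lambda_q\tau_+)(y-a).
\]
Let $L$ be a constant, to be fixed in Step 3. Since $\Lambda_q\neq0$, the equation
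\begin{equation}\label{foc}
\Lambda\big(\xi(y),y,t_-(y),t_+(y)\big)=\ell(y)-L\big(\xi(y)-a\big)
\end{equation}
defines a smooth function $t_+$ near $a$ with $t_+(a)=z_+$. Since $\xi'(a)=0$, we have $t_+'(a)=\tau_+$ for every $L$. Thus property 1 holds near $a$.

\medskip\noindent\emph{Step 2: the function $\psi$.}
The two linear equations
\begin{equation}\label{AB}
A'(y)+B'(y)t_\pm(y)=\xi'(y)\,c_x\big(\xi(y),y,t_\pm(y)\big)+c_y\big(\xi(y),y,t_\pm(y)\big)
\end{equation}
determine smooth functions $A,B$ with $A(a)=B(a)=0$. As $t_\pm$ are local diffeomorphisms, we may define $\psi$ near $z_\pm$ by
\[
\psi(t_\pm(y))=c\big(\xi(y),y,t_\pm(y)\big)-A(y)-B(y)t_\pm(y).
\]
Let $g=c-\psi$. Differentiating this definition, using \eqref{AB} and dividing by $t_\pm'$, we obtain
\begin{equation}\label{slope}
g_z\big(\xi(y),y,t_\pm(y)\big)=B(y).
\end{equation}
So the line $A(y)+B(y)z$ is tangent to $g(\xi(y),y,\cdot)$ at both points $t_\pm(y)$.

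By \eqref{AB}, $B'(a)$ is the slope of the chord of $f_2$ over $[z_-,z_+]$. Differentiating \eqref{slope} at $a$ therefore gives
\[
\kappa_\pm:=g_{zz}(a,a,z_\pm)=D_\pm f_2/\tau_\pm>0 .
\]
Note that $\kappa_\pm$ do not depend on $L$. Lemma \ref{lem:tangent} now provides $T_\pm$ and $V$, and its uniqueness statement gives $T_\pm(\xi(y),y)=t_\pm(y)$ for $y$ near $a$.

\medskip\noindent\emph{Step 3: optimality.}
By \eqref{env}, $V_x=\Lambda(x,y,T_-,T_+)$ and
\[
V_{xx}(a,a)=\Lambda_x+\Lambda_p\frac{D_-f_1}{\kappa_-}+\Lambda_q\frac{D_+f_1}{\kappa_+}.
\]
This number does not depend on $L$, so we may take $L>-V_{xx}(a,a)$. The function
\begin{equation}\label{tilde}
\widetilde V(x,y)=V(x,y)-(x-a)\ell(y)+\tfrac L2(x-a)^2
\end{equation}
differs from $V$ by a null function, and is strictly convex in $x$ on a small square $J^2\subset O$ around $(a,a)$. Choose $U\subset J$ so small that $\xi(U)\subset J$ and the preceding identities hold on $U$. Equation \eqref{foc} says that $\widetilde V_x(\xi(y),y)=0$. Hence $\xi(y)$ is the unique minimizer of $\widetilde V(\cdot,y)$ on $J$.

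Let $\pi$ be a martingale law supported in $\Gamma$, and let $\pi^*$ be any martingale law with the same marginals. Then $\pi^*$ satisfies \eqref{hedge}, as well as
\[
\int\widetilde V\,d\pi^*\ge\int\widetilde V(\xi(y),y)\,d\mu_2(y).
\]
Both are equalities for $\pi$, so $\pi$ is optimal. If $\pi^*$ is also optimal, then $X_1=\xi(X_2)$ and $X_3\in\{t_\pm(X_2)\}$ hold $\pi^*$-almost surely. Together with $\mu_2$ and \eqref{split}, this determines $\pi^*$.

\medskip\noindent\emph{Step 4: removing the last date when $n\ge4$.}
For $\kappa>0$ and $s\in\R$, define
\[
\psi^s(z)=\begin{cases}
c(\ba,z)-\frac\kappa2(z-z_-)^2&\text{near }z_-,\\
c(\ba,z)-\frac\kappa2(z-z_+)^2+\frac s6(z-z_+)^3&\text{near }z_+ .
\end{cases}
\]
Lemma \ref{lem:tangent} applies to $g^s=c-\psi^s$, and gives $T_\pm^s$ and $V^s$. The derivatives $\partial_iT^s_\pm(\ba)=D_\pm f_i/\kappa$ are non-zero and independent of $s$. Fix $\kappa$ so large that they are less than $\ep/2$ in absolute value, and write $v=\nabla T_+^s(\ba)$.

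For $\bx$ near $\ba$, $V^s(\bx)$ is the least average of $g^s(\bx,\cdot)$ over two-point laws with atoms near $z_\pm$ and mean $x_{n-1}$. The minimum is attained at $T^s_\pm(\bx)$, with weights $\lambda^s_\pm$ given by \eqref{split}. Using the minimizer for each of $g^0,g^s$ as a competitor for the other, we get
\[
-\tfrac s6\lambda_+^s(T_+^s-z_+)^3\le V^s-V^0\le-\tfrac s6\lambda_+^0(T_+^0-z_+)^3 .
\]
Both sides equal $-\frac s6\lambda\,(v\cdot(\bx-\ba))^3+O(|\bx-\ba|^4)$, where $\lambda=\frac{a-z_-}{z_+-z_-}$. Therefore
\[
\partial_i\partial_{n-1}^2V^s(\ba)=\partial_i\partial_{n-1}^2V^0(\ba)-s\lambda v_iv_{n-1}^2 .
\]
Fix $s$ so that this is non-zero for all $i<n-1$, and drop the superscript.

Choose a small open interval $J\ni a$ such that $J^{n-1}$ has compact closure in $O$ and, on this cube, $T_\pm$ take values on the two sides of $J$ and $\delta<|\partial_2T_\pm|<\ep/2$ for some $\delta>0$. The induction hypothesis applies to the cost $V$ on $J^{n-1}$, with $b=a$, the same $\xi$, and any $\ep'\in(0,\ep)$. It gives $t_\omega$ for words of length at most $n-3$. For $\omega$ of length $n-3$, put
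\[
t_{\omega\pm}(y)=T_\pm\big(\xi(y),y,t_{\omega_1}(y),\dots,t_\omega(y)\big).
\]
Then $t'_{\omega\pm}(a)=\partial_2T_\pm+O(\ep')$, with $\partial_2T_\pm$ evaluated at a point of $J^{n-1}$. So property 1 holds once $\ep'$, and then $U$, are small enough.

A martingale law supported in $\Gamma$ gives equality in \eqref{hedge}, and its projection to the first $n-1$ dates is the unique optimizer for $V$. It is therefore optimal. Any other optimizer has the same projection and is its splitting along $T_\pm$, which proves uniqueness.
\end{proof}

\begin{remark}
The device in \eqref{tilde}, in which a large quadratic term turns a first order condition into optimality, is used for two dates by De March \cite[Theorem 2.2(ii)]{DM}; see also the example in \cite[Section 7.3]{BJ}. There the cost is fixed and limits the possible branches. The new point is that Steps 1 and 2 produce a residual cost $V$ which satisfies the first order condition along the prescribed curve.
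\end{remark}

\subsection{Construction of the marginals}

We can now prove Theorem \ref{thm:wild}.

\begin{proof}
Write $d_k=\partial_k\partial_n^2c(a,\dots,a,b)$ for $k<n$, and let $i<j$ be the first two indices with $d_k\ne0$. Merging a block of dates before $n$ adds up the corresponding $d_k$. If $\sum_{i<k<n}d_k\neq0$, merge the blocks $\{1,\dots,i\}$ and $\{i+1,\dots,n-1\}$. Otherwise $j<n-1$, and we merge $\{1,\dots,i\}$, $\{i+1,\dots,j\}$ and $\{j+1,\dots,n-1\}$, whose sums are $d_i$, $d_j$ and $-d_j$. By Lemma \ref{lem:merge}, we may thus assume that all $d_k$ are non-zero.

Let $\zeta$ be a smooth even function with $\zeta(0)=0$, and apply Proposition \ref{prop:flex} to $\xi(y)=a+\zeta(y-a)$. Choose $\delta>0$ such that $[a-\delta,a+\delta]\subset U$ and $|\zeta(r)|<r$ on $(0,\delta]$. Given a random variable $R$ with compact support in $(0,\delta)$, set
\[
X_1=a+\zeta(R),\qquad X_2=a\pm R\ \text{ with conditional probabilities }\ \tfrac12\big(1\pm\zeta(R)/R\big).
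\]
Then $\E[X_2\mid R]=X_1=\xi(X_2)$. Continue by splitting $t_\omega(X_2)$ into $t_{\omega\pm}(X_2)$ at each later date. The resulting martingale law is supported in $\Gamma$, so it is the unique optimizer for its marginals.

Each $\mu_k$ with $k\ge3$ is a finite sum of images, under the diffeomorphisms $t_\omega$, of $\mu_2$ multiplied by smooth functions. Hence all marginals are smooth if the laws of $R$ and $\zeta(R)$ are smooth, and all are atomless if those two laws are atomless. It remains to choose $\zeta$ and $R$.

For the first property in Definition \ref{def:wild}, take $\zeta(r)=e^{-1/r^2}\cos(1/r)$. It has infinitely many simple zeros in $(0,\delta)$. Let $\phi_1,\dots,\phi_N$ be the local inverses of $\zeta$ at $N$ of them. Let $S$ have a smooth law supported close to $0$, and put $R=\phi_M(S)$, where $M$ is uniform on $\{1,\dots,N\}$ and independent of $S$. Then $R$ and $\zeta(R)=S$ have smooth laws, and the first transition has $2N$ atoms.

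For the second property, let $R_0=1+2\sum_{k\ge1}3^{-k}e_k$, where the $e_k\in\{0,1\}$ are independent fair digits. Each digit is locally constant on the Cantor set, so there are $\chi_k\in C_c^\infty((\frac12,3))$ with $\chi_k(R_0)=e_{2k}$. Choose $\ep_k>0$ with $\ep_{k+1}\le\ep_k/3$ and $\ep_k\|\chi_k\|_{C^k}\le2^{-k}$. Then $h=\sum_k\ep_k\chi_k$ is smooth, and $h(R_0)$ generates the same $\sigma$-algebra as the even digits. Set
\[
\zeta(r)=\sum_{m\ge1}e^{-m^2}h(10^m|r|).
\]
The terms have disjoint supports, and the series converges in every $C^k$ norm. Take $R=10^{-m}R_0$ with $m$ large. The laws of $R$ and $\zeta(R)$ are atomless. So is the conditional law of $R=|X_2-a|$ given $X_1$, since the odd digits are independent of $X_1$. Thus the first transition is atomless.
\end{proof}

\section{Classification of pairwise costs}

We now consider costs of the form
\begin{equation}\label{pair}
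c=\sum_{(i,j)\in G}c_{ij}(x_i,x_j),\qquad c_{ij}\in C^\infty(I^2),\qquad g_{ij}:=\partial_1\partial_2^2c_{ij},
\end{equation}
where $G$ is a set of \emph{edges} $(i,j)$ with $1\le i<j\le n$. The edge $(i,j)$ \emph{starts} at $i$ and \emph{ends} at $j$. Terms with $g_{ij}\equiv0$ are null and may be omitted. Two edges $(i,j)$ and $(k,l)$ \emph{overlap} if $\max(i,k)<\min(j,l)$, that is, if they span a common period.

\begin{theorem}\label{thm:class}
Suppose that each $g_{ij}$, $(i,j)\in G$, has no zeros, and call its sign the sign of the edge. The following are equivalent.
\begin{enumerate}
\item[(a)] Any two overlapping edges start at the same date and have the same sign.
\item[(b)] For all atomless marginals, some optimizer is binomial.
\item[(c)] For all smooth marginals, some optimizer is binomial.
\end{enumerate}
If (a) holds and an edge ends at each of the dates $2,\dots,n$, the optimizer in (b) is unique. If two overlapping edges start at different dates, then $c$ is wild.
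\end{theorem}

We treat the two ways in which (a) can fail, and then prove the theorem.

\subsection{Edges with different starting dates}

The following result also covers all real analytic pairwise costs.

\begin{proposition}\label{prop:overlap}
Suppose that each $g_{ij}$, $(i,j)\in G$, is non-zero on a dense subset of $I^2$. If two overlapping edges start at different dates, then $c$ is wild.
\end{proposition}

\begin{proof}
Call such a pair of edges a conflict. We use induction on $n$, noting that there are no conflicts for $n=2$. Any two of the $g_{ij}$ are non-zero at a common point $(a,b)$. So if two edges end at $n$, Theorem \ref{thm:wild} applies.

Assume that at most one edge ends at $n$. If there is a conflict among the other edges, we conclude by induction and Lemma \ref{lem:append}. Otherwise, an edge $(i,n)$ conflicts with an edge $(k,l)$, where $l<n$. Choose the latter with $l$ maximal.

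We claim that these are the only edges spanning the period from $l-1$ to $l$. Let $(m,j)\ne(i,n)$ span it, so that $m<l\le j<n$. This edge overlaps $(k,l)$ without conflict, so $m=k$. It then conflicts with $(i,n)$, and maximality gives $j=l$.

Now merge the dates $l,\dots,n$. By the claim, the merged cost $\bar c$ satisfies $\partial_i\partial_l^2\bar c=g_{in}(x_i,x_l)$ and $\partial_k\partial_l^2\bar c=g_{kl}(x_k,x_l)$. It is wild by Theorem \ref{thm:wild}, and hence so is $c$.
\end{proof}

\subsection{Edges with opposite signs}

\begin{lemma}\label{lem:signs}
Let $c=c_{12}(x,y)+c_{13}(x,z)$, where $g_{12}$ and $g_{13}$ have no zeros and have opposite signs. Then there are smooth marginals for which the optimizer is unique and its first transition has three atoms.
\end{lemma}

\begin{proof}
Reflecting all variables if necessary, assume $g_{12}<0<g_{13}$. Fix $p<a<q$ in $I$. Then $f=\partial_1c_{12}(a,\cdot)$ is strictly concave and $h=\partial_1c_{13}(a,\cdot)$ is strictly convex. For small $\eta\ge0$, set
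\[
[z^1_-,z^1_+]=[p,a-\eta],\qquad[z^2_-,z^2_+]=[a+\eta,q].
\]
On each of these intervals, let $W_\eta$ be the sum of $f$ and the chord of $h$ over that interval.

The function $W_0$ is continuous, is strictly concave on each side of $a$, and satisfies $W_0'(a-)<W_0'(a+)$. For $y^*>a$ close to $a$, the chord of $W_0$ over $[a,y^*]$ has slope strictly between these one-sided derivatives, and crosses $W_0$ transversally at $y^*$. Raising this line slightly gives an affine function $\ell$ such that $W_0-\ell$ has simple zeros $y_1<a<y_2<y_3$ in $(p,q)$. Simple zeros persist, so we may fix $\eta>0$ such that $W_\eta-\ell$ has simple zeros $y_1\in(z^1_-,z^1_+)$ and $y_2,y_3\in(z^2_-,z^2_+)$.

Near each of the four points $z^m_\pm$, define
\[
\psi(z)=c_{13}(a,z)-|z-a|-(z-z^m_\pm)^2 .
\]
Apply Lemma \ref{lem:tangent} to $g(x,z)=c_{13}(x,z)-\psi(z)$, once for each pair, to obtain functions $\alpha^m,\beta^m,T^m_\pm$ of $x$. At $x=a$ the two double tangents are $a-z$ and $z-a$, and each lies strictly below $g(a,\cdot)$ at the other pair. So, for $x$ near $a$, the inequality $g\ge\alpha^m+\beta^mz$ holds near all four points, with equality only at $T_\pm^m(x)$. By \eqref{env} and the strict convexity of $h$, we have $(T^m_\pm)'(a)\neq0$.

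Put $m=1$ for $y$ near $y_1$, and $m=2$ for $y$ near $y_2$ or $y_3$. Then \eqref{hedge} holds, for martingale laws supported in these neighbourhoods, with
\[
V(x,y)=c_{12}(x,y)+\alpha^m(x)+\beta^m(x)y .
\]
By \eqref{env}, $V_x(a,\cdot)=W_\eta$. Define $\widetilde V$ by \eqref{tilde} with $L$ large. At each point $(a,y_r)$ we have $\widetilde V_x=0$, $\widetilde V_{xx}>0$ and $\widetilde V_{xy}\ne0$. Hence there are local diffeomorphisms $Y_r$, with $Y_r(a)=y_r$, such that each $x$ close to $a$ is the unique minimizer of $\widetilde V(\cdot,Y_r(x))$ in a fixed neighbourhood of $a$.

Let $X_1$ have a smooth law supported close to $a$. Move from $x$ to $Y_1(x),Y_2(x),Y_3(x)$ with smooth positive weights giving mean $x$, and then split along $T^m_\pm(x)$. All three marginals are smooth. As in Step 3 of the proof of Proposition \ref{prop:flex}, this law is the unique optimizer.
\end{proof}

\subsection{Proof of the classification}

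We use the following result of Nutz, Stebegg and Tan \cite[Theorem 1.1 and Section 8]{NST}. \emph{If $\mu_1$ is atomless, there is exactly one law in $\Pi_M(\mu_1,\dots,\mu_n)$ which, for all $s$ and $j$, makes the distribution of $X_j$ on the event $\{X_1\le s\}$ least in convex order. This law is binomial.} It is called the left-monotone transport, and its mirror image is called the right-monotone transport.

\begin{proof}[Proof of Theorem \ref{thm:class}]
The last assertion follows from Proposition \ref{prop:overlap}, and (b) clearly implies (c).

Assume (c). By Proposition \ref{prop:overlap}, overlapping edges start at the same date. In particular, at most one edge ends at each date. If (a) fails, there are edges $(i,j)$ and $(i,l)$ of opposite signs, with $j<l$ and no edge $(i,k)$ for $j<k<l$. Remove the dates after $l$, one at a time, using Lemma \ref{lem:append}. Then merge $\{1,\dots,j-1\}$ and $\{j,\dots,l-1\}$. An edge joining different blocks overlaps $(i,l)$, so it is $(i,j)$ or $(i,l)$. Up to a null function, the merged cost is therefore $c_{ij}(x,y)+c_{il}(x,z)$, and Lemma \ref{lem:signs} contradicts (c).

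Now assume (a), and let the marginals be atomless and supported in $[m,M]\subset I$. Suppose first that all edges start at date $1$. Taylor's formula shows that, up to a null function,
\[
c_{1j}(x,y)=-\int_m^M\!\!\int_m^M g_{1j}(s,t)\,\mathbf 1_{\{x\le s\}}\,(y-t)^+\,dt\,ds .
\]
If the signs are negative, the left-monotone transport therefore minimizes every term of $c$. Any other optimizer must give the same value to $\E[\mathbf 1_{\{X_1\le s\}}(X_j-t)^+]$ whenever $(1,j)\in G$. This holds for almost all $(s,t)$, and then for all $(s,t)$ by continuity. If every $j\ge2$ occurs, such an optimizer is the left-monotone transport. For positive signs we use the right-monotone transport instead.

In general, (a) gives dates $1=i_0<\dots<i_r=n$ such that every edge starts at some $i_k$ and ends no later than $i_{k+1}$. On each block $\{i_k,\dots,i_{k+1}\}$ take the monotone transport just described, or either one if the block has no edges. Join these laws so that each block is conditionally independent of the past given its first coordinate. The result is a binomial martingale which minimizes every term of $c$, proving (b).

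Finally, suppose that an edge ends at each date $j\ge2$. Then every optimizer has the above law on each block. Given the entire past, its next value must lie in a prescribed set of at most two points, and the martingale condition fixes their probabilities. The optimizer is thus unique.
\end{proof}

\section{Extremal models for Asian options}

The optimizers in Section 3 have many branches, but are unique and lie on curves. For Asian payoffs both of these properties fail as well. Throughout this section $n\ge3$.

\begin{definition}
Let $J\subset I$ be a compact interval of positive length. A cost is \emph{universal over $J$} if there are
\begin{itemize}
\item a linear form $w=\sum_{i<n}\gamma_ix_i$ with all $\gamma_i\neq0$, and
\item smooth maps $T_\pm:K\to I$ on $K=w(J^{n-1})$, with non-vanishing derivatives and with $T_-<\min J$, $T_+>\max J$,
\end{itemize}
such that the splitting along $T_\pm(w)$ of \emph{every} martingale law on $J^{n-1}$ is optimal.
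\end{definition}

\subsection{Every martingale extends to an optimizer}

\begin{theorem}\label{thm:asian}
Let $I=\R$. The following costs are universal over every $J$:
\begin{enumerate}
\item the third moment of the sum, $\pm(x_1+\dots+x_n)^3$;
\item the Asian call $\pm\big(\frac1n(x_1+\dots+x_n)-k\big)^+$, for any strike $k$;
\item for $n=3$, the costs $\theta_{12}xy^2+\theta_{13}xz^2+\theta_{23}yz^2$ with $\theta_{13}\theta_{23}\ne0$.
\end{enumerate}
For any $I$, let $w$ be an average of $x_1,\dots,x_{n-1}$ with positive weights, and let $F\in C^\infty(I^2)$ satisfy $F_{wzz}\not\equiv0$. Then the cost $F(w,x_n)$ is universal over some $J$.
\end{theorem}

\begin{proof}
Write $z=x_n$. It suffices to find maps $T_\pm$ as in the definition and a function $\Phi(w,z)$ such that $c-\Phi$ is null, $\Phi(\cdot,z)$ is convex on $K$ for each $z\in T_\pm(K)$, and
\[
\Phi_w(w,T_\pm(w))=0\qquad\text{for }w\in K.
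\]
Indeed, put $\psi(z)=\min_{K}\Phi(\cdot,z)$. A splitting along $T_\pm(w)$ has $\Phi=\psi$ almost surely, while every competitor has $\Phi\ge\psi$. Recall that $w$, $w^2$ and $wz$ are null.

\emph{Case 1.} By reflection it is enough to treat the sign $+$. Let $w=x_1+\dots+x_{n-1}$, and set
\[
\Phi=(w+z)^3+6rw^2-3r^2w,\qquad T_\pm(w)=-w\pm\sqrt{r^2-4rw}.
\]
As $r\to\infty$ we have $T_\pm=\pm r+O(1)$ and $T_\pm'\to-1\mp2$, uniformly on $K$. Also $\Phi_{ww}=6(w+z)+12r\ge6r-O(1)$ for $z\in T_\pm(K)$. All requirements thus hold for large $r$.

\emph{Case 2.} After translating the variables, discarding a null function and multiplying by a positive constant, the cost is $\sigma|w+z|$, with the same $w$ and with $\sigma\in\{-1,1\}$. Set
\[
\Phi=\sigma|w+z|+\frac{w^2-2\sigma wz}{2r},\qquad T_\pm(w)=\pm r+\sigma w .
\]
For large $r$ we have $|w+z|=\pm(w+z)$ on $K\times T_\pm(K)$, and the requirements follow.

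\emph{Case 3.} Let $w=\theta_{13}x+\theta_{23}y$ and $\theta=\theta_{12}/(3\theta_{13}\theta_{23}^2)$, so that $\theta w^3-\theta_{12}xy^2$ is null. Set
\[
\Phi=wz^2+\theta w^3+\tfrac L2w^2-rw,\qquad T_\pm(w)=\pm\sqrt{r-Lw-3\theta w^2}.
\]
Choose $L$ so that $L+6\theta w>0$ on $K$, and then take $r$ large.

\emph{The last assertion.} Suppose $F_{wzz}(a,b)\ne0$, and apply Lemma \ref{lem:points} to $f=F_w(a,\cdot)$. Let $\ell$ be the affine function which agrees with $f$ at $z_\pm$, and set
\[
\Phi=F(w,z)-w\ell(z)+\tfrac L2(w-a)^2 .
\]
At $(a,z_\pm)$ we have $\Phi_w=0$ and $\Phi_{wz}=-D_\pm f\ne0$, and also $\Phi_{ww}>0$ if $L$ is large. The implicit function theorem gives the maps $T_\pm$ on a small interval $K=J$ around $a$.
\end{proof}

\begin{corollary}\label{cor:nonunique}
For each cost in Theorem \ref{thm:asian} there are smooth marginals with an infinite dimensional family of optimizers, each of which has $(n-1)$-dimensional support.
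\end{corollary}

\begin{proof}
Let $\rho$ be a smooth density of a martingale law supported in the interior of $J^{n-1}$; a random walk with a smooth initial law and small, smooth, centred steps will do. Its splitting is optimal. The last marginal $\mu_n$ is the sum of the images of $\lambda_\pm\rho$ under $T_\pm\circ w$, so it is smooth. By \eqref{split}, $\mu_n$ depends on $\rho$ only through the integrals of functions of the form $A(w)+B(w)x_{n-1}$.

For $\varphi\in C_c^\infty(\{\rho>0\})$, let
\[
\sigma=\partial_{n-2}\,\partial_{n-1}^2\,(\gamma_{n-1}\partial_{n-2}-\gamma_{n-2}\partial_{n-1})^2\varphi .
\]
Integrating by parts, the three factors show in turn that $\sigma$ annihilates all functions of $x_{n-1}$ alone, all functions which are affine in $x_{n-1}$, and all functions $A(w)+B(w)x_{n-1}$. For small $t$, the function $\rho+t\sigma$ is therefore the density of a martingale law, and its splitting has the same $n$ marginals as that of $\rho$. This splitting is optimal too. The map $\varphi\mapsto\sigma$ is injective, as one sees by taking Fourier transforms.
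\end{proof}

The mechanism resembles joint mixability \cite{WW} and the high dimensional optimizers of multi-marginal transport \cite{Pass}. Here it is available for both signs of the cost, because the martingale condition makes every quadratic polynomial null.

\begin{remark}
The last marginal in Corollary \ref{cor:nonunique} may be perturbed in all but finitely many directions. Take $\gamma_i=1$, as in Cases 1 and 2. Let $\nu$ be a smooth signed measure, compactly supported where the density of $\mu_n$ is positive. Let $\nu_\pm$ be the images of its two parts under $T_\pm^{-1}$, and put
\[
\nu_0=\nu_-+\nu_+,\qquad\nu_1=T_-\nu_-+T_+\nu_+ .
\]
Impose seven linear conditions: the moments of $\nu_0$ of orders $0$ to $3$ vanish, and those of $\nu_1$ of orders $0$ to $2$ vanish. Then $\varphi_0'''=\nu_0$ and $\varphi_1'''=\nu_1+2\varphi_0''$ have compactly supported solutions.

Choose $\rho$ so that $\{\rho>0\}$ is connected. A partition of unity in $w$ gives $\varphi\in C_c^\infty(\{\rho>0\})$ such that the images of $\varphi$ and $x_{n-1}\varphi$ under $w$ are $\varphi_0$ and $\varphi_1$. For $\sigma=\partial_{n-2}\partial_{n-1}^2\varphi$, integration by parts shows that the images of $\sigma$ and $x_{n-1}\sigma$ are $\nu_0$ and $\nu_1$. So the splitting of $\rho+t\sigma$ has marginals $\mu_1,\dots,\mu_{n-1},\mu_n+t\nu$, and the corollary holds for these marginals when $t$ is small.
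\end{remark}

\subsection{Example: An intermediate marginal with five atoms}

Theorem 4.5 of \cite{PH} gives uniqueness for costs $f(x,y)z^2$ with $f_x,f_y<0$. It assumes that $\mu_1$ is absolutely continuous, that $\mu_2$ has three atoms, and that $\mu_3$ is atomless and lives on two intervals, one on each side of these atoms. We show that three cannot be replaced by five.

Take $f=-(x+y)$, which falls under Case 3 of Theorem \ref{thm:asian}, and $J=[-2,2]$. Let $\pi'$ be a martingale law under which $X_1$ is uniform on $[-\frac32,\frac32]$ and $X_2$ takes each of the values $-2,-1,0,1,2$ with conditional probability bounded away from zero. Let $\varphi\ne0$ be bounded and supported in $(\frac12,\frac32)$, with $\int\varphi=0$. Writing $S_v$ for translation by $v\in\R^2$, set
\[
\sigma=(1-S_{(0,1)})^2(1-S_{(-1,1)})^2\big(\varphi(x)\,dx\otimes\delta_{-2}\big).
\]
This non-zero measure annihilates all functions of the forms $u(x)+h(x)y$, $A(x+y)+B(x+y)y$ and $v(y)$. For small $t$, the splittings of $\pi'+t\sigma$ are therefore distinct optimizers with the same marginals. These marginals satisfy all the other hypotheses above.

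\subsection{Non-uniqueness for a dense set of costs}

For two dates, the Spence--Mirrlees condition is an open condition on third derivatives which ensures uniqueness. It has no analogue for three or more dates.

\begin{corollary}\label{cor:dense}
For every $c\in C^\infty(I^n)$ and $\ep>0$ there is a smooth cost $\tilde c$, with $\|\tilde c-c\|_{C^3(I^n)}<\ep$, which has infinitely many optimizers for some smooth marginals. If $c$ is a sum of pairwise costs, $\tilde c$ may be taken to be one too.
\end{corollary}

\begin{proof}
Fix $a\in I$. Subtract from $c$ its third order Taylor remainder at $(a,\dots,a)$, multiplied by a cutoff at scale $\delta$. This changes $c$ by $O(\delta)$ in $C^3$, and makes it a polynomial of degree at most three near that point. For pairwise costs, do this term by term.

Now merge the dates $3,\dots,n$. The functions $x^2y$, $x^2z$, $y^2z$ and $xyz-xy^2$ are null, so the merged polynomial equals $\theta_{12}xy^2+\theta_{13}xz^2+\theta_{23}yz^2$ up to a null function. By adding small cut-off multiples of $x_1x_n^2$ and $x_2x_n^2$ to the cost, we ensure that $\theta_{13}\theta_{23}\ne0$.

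Corollary \ref{cor:nonunique} gives smooth marginals on $\R$ with infinitely many optimizers for this polynomial. For $t>0$, the substitution $x_i\mapsto a+tx_i$ multiplies the polynomial by $t^3$, up to a null function. We may therefore shrink the example into the region where the merged cost is polynomial, and conclude by Lemma \ref{lem:merge}.
\end{proof}

\end{document}
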